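\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\avg}{avg}

\title{AdamW Learns Where to Attend in Polylogarithmically Many Steps, on Any Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
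\begin{document}
\maketitle

\begin{abstract}
How much training does a transformer need to find the useful positions in a context of length $T$? For the Sparse Contextual Bigram (SCB) model, Ren, Wang and Lee trained a linear transformer on independent tokens with $\poly(T)$ samples, and conjectured that this cost cannot be avoided. We show that a softmax layer trained by minibatch AdamW needs only $\operatorname{polylog}(T)$ steps and samples. As in their model, attention scores depend on the position and on the current token. With a small amount of token noise, the guarantee holds for every data distribution: from random initialization, the layer comes within $\eps$ of the best such layer with bounded values and any number of heads. In particular, it learns from a single text generated autoregressively by an SCB, with no mixing assumption. On the original SCB task one head suffices, while two broad families of SGD methods need polynomially many samples. The proof uses the fact that minibatch noise slows Adam down on logits with little signal, which lets a useful position overtake the other $T-1$.
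\end{abstract}

\section{Introduction}
To predict a token, a transformer must decide where to look and then apply what it knows to the tokens it finds there. In a long context the first task is a search. Each of the $T$ positions starts with attention weight about $1/T$, and the gradient of its logit carries the same small factor. Statistically the search is cheap, since generalization bounds for sparse attention grow only like $\log T$ \cite{edelman}. The question is whether ordinary training can be comparably cheap.

Ren, Wang and Lee \cite{ren} introduced the \textbf{Sparse Contextual Bigram} (SCB) to study this problem. Their algorithm spends $\poly(T)$ samples on an initial stage, a cost they conjecture to be unavoidable in polynomial time and which they bypass by pretraining. Their analysis uses linear attention, a staged algorithm with proximal and rounding steps, and independent tokens. They ask whether the initial stage can be made cheaper, and leave open the problem of learning from text that the model itself generates.

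We answer both questions using softmax attention and a single run of AdamW with constant hyperparameters. The momentum parameters may be any $0<\beta_1\le\beta_2<1$, including the default $(0.9,0.999)$. Our results are as follows.
\begin{itemize}[leftmargin=15pt]
\item \textbf{Learning under any distribution:} In $\operatorname{polylog}(T)$ steps and samples, a randomly initialized multi-head layer competes with every layer of the same form whose values are bounded (Theorem~\ref{thm:main}). No independence, sparsity or realizability is assumed. If data are reused, then $O(\log T)$ examples, or $O(\log T)$ generated tokens of one SCB text, suffice (Corollary~\ref{cor:data}).
\item \textbf{Convergence:} For any number of heads, AdamW brings the attention to its global optimum for the current values and keeps it there while the values are trained (Theorem~\ref{thm:core}).
\item \textbf{One head and transfer learning:} On the original SCB task, one head recovers the ground truth up to scale from any weakly correlated initialization. A pretrained matrix provides one, and so does a random matrix with probability $0.45$ (Theorem~\ref{thm:one}).
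\item \textbf{Separation from SGD:} On a two-token SCB, one head trained by SGD needs $\Omega(T)$ steps under any scalar step-size rule that keeps the logit moves bounded. It needs $T^{\Omega(1)}$ samples under the usual schedules at any base learning rate (Theorem~\ref{thm:sgd}).
\end{itemize}
These results concern the growth rate in $T$. Our polynomials have very large degree; see Appendix~\ref{app:lim}.

\subsection{Related works}
\textbf{Training dynamics of attention.} The closest work is \cite{ren}. Population gradient methods provably learn sparse token selection \cite{wang} and causal structure \cite{nichani}, with time bounds that grow at least polynomially in $T$. Zucchet et al.\ \cite{zucchet} derive a gradient-flow plateau nearly linear in $T$, and observe that Adam shortens it; see \cite{baherwani} for further experiments. Y\"uksel et al.\ \cite{yuksel} study multi-head positional attention on high-order Markov chains. Their convergence theorems concern gradient flow on a regression surrogate with uncorrelated inputs. Theorem~\ref{thm:main} applies to the chains themselves, with the cross-entropy loss. Goel et al.\ \cite{goel} prove global convergence for softmax attention with a specially designed preconditioner. We know of no earlier guarantee for a standard optimizer that is both distribution-free and polylogarithmic in $T$.

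\textbf{Adam versus SGD.} Large-batch Adam behaves much like sign descent \cite{kunstner23}, and imbalanced token frequencies are one source of its advantage \cite{kunstner24}. Our separation has two equally frequent tokens, so its source is different. It is not the only source, as the gap also appears without attention \cite{zhang}. Vaswani et al.\ \cite{vaswani} analyze Adam under a non-uniform smoothness condition that covers softmax bandits. From Xie and Li \cite{xie} we take the link between AdamW and Frank--Wolfe, and the telescoping bound on Adam's average step. Our Lemma~\ref{lem:adam} keeps an additional variance term in that bound. The view of Adam as sign descent damped by variance is from \cite{balles,orvieto}.

\textbf{Optimization and estimation on the simplex.} Plateaus of gradient descent on softmax logits are familiar in reinforcement learning \cite{mei}. Exponentiated and natural gradient methods avoid them \cite{kivinen,agarwal}. Their analyses use an update that is linear in the gradient, which Adam's is not. An SCB whose attention ignores the current token is a mixture transition distribution \cite{raftery}, for which dedicated estimators handle very long memory \cite{ost}. Our comparison class can also be learned by convex programming. The new point is that the usual nonconvex training procedure learns it.

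\subsection{Outline of this paper}
Section~\ref{sec:setup} defines the data, the layer and the optimizer. Section~\ref{sec:scratch} states the main results and explains their proof. Section~\ref{sec:transfer} treats one head and transfer learning, and Section~\ref{sec:sgd} gives the lower bounds. Complete proofs are in the appendices.

\section{Setup}\label{sec:setup}
\textbf{Notations.} The vocabulary is $[N]$, and $N,T\ge2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, also for matrices and tuples of matrices. We write $e_i$ for a standard basis vector and $\Pi=I-\one\one^\top/N$. We fix $0<\beta_1\le\beta_2<1$. Implicit constants, and the degrees of all polynomials, depend only on these two numbers.

\subsection{Data-generating model}
An example is $z=(x_1,\dots,x_{T+1},y)\in[N]^{T+2}$, drawn from a distribution $\cD$. Here $x_{T+1}$ is the current token and $y$ is the next one. Put $X=(e_{x_1},\dots,e_{x_T})$.

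An SCB \cite{ren} consists of a column-stochastic matrix $P$ and probability vectors $\bQ=(q^{(1)},\dots,q^{(N)})$ on $[T]$. Given $x$, it draws $y$ from $PXq^{(x_{T+1})}$. In the \emph{independent} version, the $x_t$ are i.i.d.\ with law $\mu$. In the \emph{autoregressive} version, each token of a text is drawn by this rule from the preceding $T+1$ tokens. Our main theorem allows any $\cD$, and the following condition is an intermediate step.

\begin{definition}
$\cD$ is \emph{$\rho$-nondegenerate} if $\Prb(y=i\mid x)\ge\rho$ and $\Prb(x_s=j,\,x_t=j',\,x_{T+1}=k)\ge\rho$ for all tokens $i,j,j',k$ and all distinct $s,t\in[T]$.
\end{definition}

Let $\cD^\nu$ be obtained from $\cD$ by replacing each of the $T+2$ tokens, independently with probability $\nu$, by a uniform token. Then $\cD^\nu$ is $(\nu/N)^3$-nondegenerate, whatever $\cD$ is.

\subsection{Transformer architecture}
We use the softmax model of \cite[Section~5.2]{ren}, with $H$ heads:
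\begin{equation}\label{eq:model}
F(x)=\sum_{h=1}^H V_hX a^{(h,x_{T+1})},\qquad a^{(h,k)}=\softmax(w^{(h,k)}).
\end{equation}
The parameters are the values $V_h\in\mathbb R^{N\times N}$ and the logits $w^{(h,k)}\in\mathbb R^T$. We call each $a^{(h,k)}$ a \emph{pattern}, and write $V,W,A$ for the tuples of values, logits and patterns. The comparison class $\cM_\Lambda$ contains all functions \eqref{eq:model} with any number of heads, arbitrary probability vectors as patterns, and $\sum_h\|V_h\|_\infty\le\Lambda$. Every SCB lies in $\cM_1$.

The loss $\ell(F,y)$ is either the cross-entropy $-\log\softmax(F)_y$ or the square loss $\frac12\|\Pi(F-e_y)\|_2^2$. The latter is the loss of \cite{ren}, whose outputs sum to one. The prediction is $\psi(F)=\softmax(F)$ or $\psi(F)=\Pi F+\one/N$, respectively. In both cases $\ell\ge0$, $0\preceq\nabla_F^2\ell\preceq I$, and the residual $g=\nabla_F\ell=\psi(F)-e_y$ has zero sum. The population loss $L(V,A)=\E\,\ell$ is convex in each of its two arguments. It is not convex in $W$.

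\subsection{Training algorithm}
At step $\tau=1,\dots,n$, draw $B$ independent examples. For a scalar parameter $\theta$, let $G_\tau$ be the derivative of their average loss at the current iterate. AdamW \cite{kingma,loshchilov} starts from $m_0=v_0=0$ and sets
\begin{equation}\label{eq:adam}
\begin{aligned}
m_\tau&=\beta_1m_{\tau-1}+(1-\beta_1)G_\tau,& v_\tau&=\beta_2v_{\tau-1}+(1-\beta_2)G_\tau^2,\\
u_\tau&=\frac{\sqrt{1-\beta_2^\tau}}{1-\beta_1^\tau}\cdot\frac{m_\tau}{\sqrt{v_\tau}+\epsilon_0},&
\theta_{\tau+1}&=\theta_\tau-\eta_\theta(u_\tau+\lambda_\theta\theta_\tau).
\end{aligned}
\end{equation}
The pair $(\eta_\theta,\lambda_\theta)$ equals $(\eta,\lambda)$ for logits and $(\eta_V,1/4)$ for values. All parameters are updated at every step. We write $V(\tau),A(\tau),L_\tau$ for the iterates and their population loss.

The logits start at zero. The \emph{random initialization} of the values, for even $H$, gives $V_1,\dots,V_{H/2}$ independent uniform $\pm1$ entries and sets $V_{h+H/2}=-V_h$. This standard pairing \cite{chizat} makes the initial output zero.

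\section{Results for training from scratch}\label{sec:scratch}
\begin{theorem}[Main theorem]\label{thm:main}
Let $\Lambda\ge1$ and $\eps,\delta\in(0,1)$, and use either loss. There are a number of heads $H=\poly(N,\Lambda,1/\eps,\log(1/\delta))$, a noise level $\nu$, and hyperparameters with
\[
n,\;B\le\poly(N,\Lambda,1/\eps,\log(1/\delta),\log T)
\]
such that the following holds for \emph{every} distribution $\cD$. With probability at least $1-\delta$, AdamW run on $\cD^\nu$ from the random initialization has an $n$-th iterate $F$ satisfying
\[
\E_{\cD}\,\ell(F(x),y)\le\inf_{F^*\in\cM_\Lambda}\E_{\cD}\,\ell(F^*(x),y)+\eps.
\]
If $\cD$ is $\rho$-nondegenerate, one may take $\nu=0$, with $n$ and $B$ also polynomial in $1/\rho$.
\end{theorem}

The number of heads does not depend on $T$. Since $\cD$ is arbitrary, it may be the empirical distribution of a dataset.

\begin{corollary}\label{cor:data}
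Apply Theorem~\ref{thm:main} to the uniform distribution on $M$ examples, where $M\ge\poly(N,\Lambda,1/\eps,\log(1/\delta))\cdot\log T$. Each statement below holds with probability at least $1-2\delta$.
\begin{enumerate}[(a)]
\item If the examples are i.i.d.\ from any distribution, the population loss of $F$ is within $2\eps$ of the best in $\cM_\Lambda$.
\item Suppose an autoregressive SCB generates $M$ tokens after an arbitrary prompt of length $T+1$, and the examples $(x^l,y^l)$ are the resulting $M$ windows. Let $p^l$ be the true law of $y^l$ given the preceding text. With the square loss, $\frac1M\sum_l\|\psi(F(x^l))-p^l\|_2^2\le3\eps$.
\end{enumerate}
\end{corollary}

Both results come from a theorem about the optimizer. Define
\[
\Gap_A=\max_{A'}\ip{\nabla_AL}{A-A'},\qquad
\Gap_V=\Big(\max_{\|V'\|_\infty\le4}\ip{\nabla_VL}{V-V'}\Big)_+,
\]
where $A'$ ranges over tuples of probability vectors. By convexity, $L(V,A)\le\min_{A'}L(V,A')+\Gap_A$. A small gradient in $W$ does not imply a small $\Gap_A$: under uniform attention the former can be $O(1/T)$ while the latter is constant.

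\begin{theorem}[Attention stays globally optimal]\label{thm:core}
Let $H\ge1$, $S>0$ and $\rho,\eps,\delta\in(0,1)$. There are hyperparameters with $\eta_V=S/n$, $n\ge1/\eps$ and
\[
n,\;B\le\poly(N,H,S,1/\rho,1/\eps,\log(1/\delta),\log T)
\]
such that, for every $\rho$-nondegenerate $\cD$ and all initial values with $\|V(1)\|_\infty\le4$, with probability at least $1-\delta$:
\begin{enumerate}[(a)]
\item $\Gap_A(\tau)\le\eps$ whenever $\eps n\le\tau\le n$;
\item $L_{\tau'}+\frac{\eta_V}4\sum_{\tau\le j<\tau'}\Gap_V(j)\le L_\tau+\eps$ whenever $1\le\tau\le\tau'\le n$;
\item $\|V(\tau)\|_\infty\le5$ and $\|V(\tau+1)-V(\tau)\|_\infty\le C_\beta\eta_V$ for all $\tau\le n$, where $C_\beta\ge1$ depends only on $\beta_1,\beta_2$.
\end{enumerate}
\end{theorem}

\subsection{Descent and plateaus}
The derivative of $L$ in a logit is $a_tr_t$, where $-r_t$ measures the benefit of moving attention to position $t$. Adam's normalization cancels the factor $a_t$, and a batch of size $\operatorname{polylog}(T)$ estimates all the $r_t$ at once. The loss therefore decreases at rate about $D=\sum a_t|r_t|$. It follows that there are long windows in which $D$ is only polylogarithmically larger than the minibatch noise. Convexity in $A$ shows that every $r_t$ is almost constant in such a window. We must rule out a \emph{plateau}, meaning a window in which a position with large benefit has negligible weight.

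\subsection{Leaving the plateau}
The logit of such a position rises at full speed. This is not enough, because Adam also gives full speed to any logit with a tiny but consistent benefit. If most logits rise together, the attention does not change.

Minibatch noise breaks the tie. When $D$ is small, at least half of the attention mass lies on positions with a bounded signal-to-noise ratio. Lemma~\ref{lem:adam} shows that Adam moves these logits strictly more slowly on average. The exception is a pattern concentrated on one position, where the noise vanishes. There, weight decay closes the gap between the two logits. Weight decay also bounds how far behind the useful position can start. So it gains constant weight, which contradicts the smallness of $D$.

\subsection{From optimal attention to global optimality}
Random values positively span the space of matrices. Changing only the attention can therefore reproduce any $F^*\in\cM_\Lambda$, up to an error governed by $\sum_hV_h$. The gradient in $V$ controls this error. As a result, the excess loss shrinks by a constant factor whenever the training time doubles.

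\section{Results for one head and transfer learning}\label{sec:transfer}
We return to the independent SCB, with at most $Q$ nonzero entries in each $q^{(k)}$. Define
\[
\|Y\|_*^2=\E_{j\sim\mu}\|\Pi Y(e_j-\mu)\|_2^2,\qquad \|A\|_\mu^2=\sum_k\mu_k\|a^{(k)}\|_2^2,
\]
with the corresponding inner products. When $P\mu=\mu$, the number $\|P\|_*^2$ is the signal strength $K_P$ of \cite{ren}.

\begin{theorem}\label{thm:one}
Let $\cD$ be a $\rho$-nondegenerate independent SCB, and use $H=1$ and the square loss. Suppose that $\|V(1)\|_\infty\le4$, $V(1)\mu=P\mu$, and $\|V(1)-P\|_*^2\le\|P\|_*^2-\gamma$ for some $\gamma>0$. There are hyperparameters with
\[
n,\;B\le\poly(N,Q,1/\rho,1/\gamma,1/\eps,\log(1/\delta),\log T)
\]
such that, with probability at least $1-\delta$, every iterate with $n/2\le\tau\le n$ satisfies
\[
L(V,A)\le L(P,\bQ)+\eps,\qquad \|V-\alpha P\|_*^2\le\eps,\qquad\|\alpha A-\bQ\|_\mu^2\le\eps,
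\]
where $\alpha=\ip{A}{\bQ}_\mu/\|A\|_\mu^2$.
\end{theorem}

Assume, as in \cite{ren}, that $P\mu=\mu$ and that $\mu$ is known and well conditioned. Nondegeneracy can then be enforced by resampling the label from $\mu$ with probability $1/2$, which replaces $P$ by $(P+\mu\one^\top)/2$. Two initializations satisfy the hypothesis.
\begin{itemize}[leftmargin=15pt]
\item \emph{Pretrained.} Let $\hat P$ be a transition matrix with $\hat P\mu=\mu$ and $\ip{\hat P}{P}_*\ge c>0$. Then $V(1)=c\hat P+(1-c)\mu\one^\top$ gives $\gamma=c^2$.
\item \emph{Random.} Let $\|P\|_*^2\ge c$, and let $Z$ have independent standard Gaussian entries. With probability at least $0.45$, the matrix $V(1)=\mu\one^\top+10^{-3}cN^{-5/2}Z(I-\mu\one^\top)$ gives $\gamma=10^{-4}c^2N^{-3}$.
\end{itemize}
The assumptions of \cite{ren} give $c=\Omega(1/N)$ in both cases. Thus the polylogarithmic dependence on $T$ that they obtain by transfer is available without pretraining.

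\section{Relationship with SGD}\label{sec:sgd}
Consider the independent SCB with
\[
N=2,\qquad\mu=(\tfrac12,\tfrac12),\qquad P=\tfrac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad q^{(1)}=q^{(2)}=(\tfrac34,\tfrac14,0,\dots,0).
\]
Use one head and the square loss, and call an iterate \emph{good} if $L\le L(P,\bQ)+2^{-11}$. By Theorem~\ref{thm:one}, the entire second half of an AdamW run with $\operatorname{polylog}(T)$ samples is good.

Let $w$ and $a$ be the logits and the pattern for current token $1$, and let $G_\tau$ now denote the minibatch gradient in $w$. Put $\omega(V)=V_{11}-V_{21}-V_{12}+V_{22}$, so that $\omega(P)=1$.

\begin{theorem}\label{thm:sgd}
There are absolute constants $c,C>0$ such that the following hold for $T\ge C$. Start from $w=0$. Let $V(\tau)$ be chosen in any way from the earlier batches, subject to $\|V(\tau)\|_\infty\le5$; for example, $V(\tau)=P$.
\begin{enumerate}[(a)]
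\item Let $w\leftarrow w-\eta_\tau G_\tau$, where $\eta_\tau\ge0$ is chosen by any rule with $\eta_\tau\max_ta_t(1-a_t)\le1$. If $B\ge C\log T$ and $\omega(V(\tau))\ge1/10$ throughout, then with probability at least $1-1/T$ none of the first $cT$ iterates is good.
\item Let $m_0=0$, $m_\tau=\beta m_{\tau-1}+(1-\beta)G_\tau$ and $w\leftarrow(1-\lambda_\tau)w-\eta_\tau m_\tau$. Here $\beta\in[0,1)$, $\lambda_\tau\in[0,1]$ and $\eta_\tau>0$ are deterministic. Put $\kappa=\max_\tau\eta_\tau/\min_\tau\eta_\tau$. If $\kappa n\sqrt B\le c(1-\beta)T$, then for every $j<n$ the iterates $n-j,\dots,n$ are all good with probability at most $(1-c)^j$.
\end{enumerate}
\end{theorem}

The rule in (a) may know the target, and may start with steps of order $T$. Part (b) allows any base learning rate. It gives $nB=\Omega(T)$ for a constant schedule, and $nB=T^{\Omega(1)}$ whenever $\kappa\le\poly(n)$, as for linear warmup with cosine or polynomial decay.

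\section{Conclusion and discussion}
AdamW finds the relevant positions of a long context at polylogarithmic cost, with no sparsity penalty, rounding or pretraining, and under arbitrary dependence among tokens. Two questions remain. Is a number of steps nearly linear in $\log T$ enough? Does a similar theorem hold for scores that depend on the key token, or for several layers, where the convexity in $A$ used here is lost?

\appendix
\section{Limitation}\label{app:lim}
We study one layer whose scores form a table indexed by position and current token. Our exponents are chosen to make the proof easy to check and have no practical meaning: the batch size in Appendix~\ref{app:core} is $U^{2016}$ for a parameter $U\ge\log T$. The stabilizer $\epsilon_0$ is $\exp(-\operatorname{polylog}T)$, and the values have a smaller learning rate than the logits. In Theorem~\ref{thm:main} each value matrix moves only a little, although their sum can move far. Corollary~\ref{cor:data}(b) bounds the error on the contexts of the given text. Theorem~\ref{thm:sgd} concerns one head and the two stated families of methods, not every conceivable step-size rule.

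\section{Gradients, variances, and the Adam update}
We write the derivative of $\ell$ in a scalar parameter as $a\cdot r(z)$. For a value entry, $a=1$. For the logit $w_t^{(h,k)}$, the factor $a$ is the weight $a_t^{(h,k)}$, and
\begin{equation}\label{eq:r}
r_t^{(h,k)}(z)=1\{x_{T+1}=k\}\,\ip{g}{V_h(e_{x_t}-Xa^{(h,k)})}.
\end{equation}
Let $r=\E\,r(z)$, and let $\hat r$ be the minibatch average, so that $G=a\hat r$. We omit $(h,k)$ when the pattern is clear. If $d$ is the block of $\nabla_AL$ belonging to a pattern $a$, then
\begin{equation}\label{eq:center}
r_t=d_t-\ip ad,\qquad\sum_ta_tr_t=0,\qquad\Gap_A=\sum_{h,k}\max_t\big(-r_t^{(h,k)}\big).
\end{equation}

\begin{lemma}\label{lem:basic}
There is $\Gamma=O(NH^2)$ such that the following hold when $\|V\|_\infty\le5$ and all patterns are probability vectors.
\begin{enumerate}[(a)]
\item $\ell$, $\|g\|_1$ and every $|r(z)|$ are at most $\Gamma$.
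\item In the $\ell_\infty$ norm on $(V,W)$, $L$ and every $r(z)$ are $\Gamma$-Lipschitz. The second derivative of $L$ along any unit direction is at most $\Gamma$.
\item For fixed $A$, $L$ and every entry of $\nabla_AL$ are $\Gamma$-Lipschitz in $V$, in the same norm.
\item For $f=L(V,\cdot)$, we have $\|\nabla f(A)-\nabla f(A')\|_\infty^2\le\Gamma\ip{\nabla f(A)-\nabla f(A')}{A-A'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along a direction of $\ell_\infty$ norm one, the first two derivatives of a softmax vector have $\ell_1$ norm $O(1)$. So the entries of $F$ and of its first two derivatives are $O(H)$, and $g$ and its derivative have $\ell_1$ norm $O(NH)$. The chain rule gives (a)--(c).

For (d), $f$ is convex on the whole space of real arrays $A$, and $\nabla f$ is $25N$-Lipschitz from $\ell_1$ to $\ell_\infty$. The function $f-\ip{\nabla f(A)}{\cdot}$ is minimized at $A$. A step from $A'$ along its steepest coordinate therefore shows that
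\[
f(A')-f(A)-\ip{\nabla f(A)}{A'-A}\ge\|\nabla f(A')-\nabla f(A)\|_\infty^2/(2\Gamma).
\]
Add the same inequality with $A$ and $A'$ exchanged.
\end{proof}

For a matrix $Y$, put $\osc(Y)=\max_{i,i',j,j'}(Y_{ij}-Y_{i'j}-Y_{ij'}+Y_{i'j'})$.

\begin{lemma}[Variance of the logit gradients]\label{lem:var}
For each pattern of head $h$ and each position $s$, we have $|r_s(z)|\le\frac12\|g\|_1(1-a_s)\osc(V_h)$. If $\cD$ is $\rho$-nondegenerate, the standard deviation of $r_s(z)$ is at least $\rho^2(1-a_s)\osc(V_h)$.
\end{lemma}
\begin{proof}
A zero-sum vector $p$ is $\|p\|_1/2$ times a convex combination of differences $e_i-e_{i'}$. Both $g$ and $e_{x_s}-Xa$ have zero sum, and $\|e_{x_s}-Xa\|_1\le2(1-a_s)$. This gives the first bound.

Let $i,i',j,j'$ attain $\osc(V_h)$. Then $\phi(l)=(V_h)_{il}-(V_h)_{i'l}$ is largest at $j$ and smallest at $j'$. Put $\zeta=V_h(e_{x_s}-Xa)$. Given $x$ with $x_{T+1}=k$, the variable $r_s(z)$ is a constant minus $\zeta_y$, so its conditional variance is at least $\rho^2(\zeta_i-\zeta_{i'})^2$. On the event $E=\{x_{T+1}=k,\ x_s=j\}$,
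\[
\zeta_i-\zeta_{i'}=\sum_{t\ne s}a_t(\phi(j)-\phi(x_t))\ge\osc(V_h)\sum_{t\ne s}a_t1\{x_t=j'\}.
\]
Thus $\E[1_E(\zeta_i-\zeta_{i'})]\ge\rho(1-a_s)\osc(V_h)$. Jensen's inequality and the law of total variance finish the proof.
\end{proof}

The next lemma refines the bound of \cite{xie} on the average update. Set $G_j=v_j=0$ for $j\le0$, and define
\[
\tilde v_j=v_j+\epsilon_0^2,\qquad b=\frac{\beta_2-\beta_1}{1-\beta_2}\ge0,\qquad\Phi_\tau=b\sum_{j\ge0}\beta_1^j\log\tilde v_{\tau-j}.
\]

\begin{lemma}[Noise slows Adam down]\label{lem:adam}
For any real sequence $(G_\tau)$, we have $|u_\tau|=O(1)$ and
\[
u_\tau^2\le1+\Phi_\tau-\Phi_{\tau-1}-\beta_1(1-\beta_1)^2\,\frac{(G_\tau-G_{\tau-1})^2}{\tilde v_\tau}+O(\beta_1^\tau).
\]
\end{lemma}
\begin{proof}
Let $p_j=(1-\beta_1)\beta_1^j$ and $s_\tau=\sum_{j\ge0}p_jG_{\tau-j}^2$. The $p_j$ sum to one, so
\[
s_\tau-m_\tau^2=\sum_{i<j}p_ip_j(G_{\tau-i}-G_{\tau-j})^2\ge p_0p_1(G_\tau-G_{\tau-1})^2.
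\]
Substitute $(1-\beta_2)(G_j^2+\epsilon_0^2)=\tilde v_j-\beta_2\tilde v_{j-1}$ in the definition of $s_\tau$. This gives
\[
\frac{s_\tau+\epsilon_0^2}{\tilde v_\tau}=1+b\sum_{j\ge1}p_{j-1}\Big(1-\frac{\tilde v_{\tau-j}}{\tilde v_\tau}\Big)
\le1+b\sum_{j\ge1}p_{j-1}\log\frac{\tilde v_\tau}{\tilde v_{\tau-j}}=1+\Phi_\tau-\Phi_{\tau-1}.
\]
The first equality also shows $m_\tau^2/\tilde v_\tau\le1+b$. Finally, $u_\tau^2\le(1+O(\beta_1^\tau))\,m_\tau^2/\tilde v_\tau$.
\end{proof}

\section{Convergence of the attention layer}\label{app:core}
This appendix proves Theorem~\ref{thm:core}. For a sufficiently large constant $C_0=C_0(\beta_1,\beta_2)$, let
\[
U=\big\lceil\max\{C_0N^2H^2/\eps,\ S,\ 1/\rho,\ \log T,\ \log(1/\delta)\}\big\rceil,\qquad R=U^{42},
\]
and choose
\[
\lambda=1/R,\qquad\eta=R^{-24},\qquad B=\eta^{-2},\qquad n=B/U^6,\qquad\epsilon_0=e^{-R^2}.
\]
Then $\eta_V\le U^7\eta^2\le\eta$. The constant $\Gamma$, the number of patterns and the number of value entries are all at most $U$. We use throughout that $U$ exceeds any needed constant. Define
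\[
D_\tau=\sum_{h,k,t}a_t^{(h,k)}\big|r_t^{(h,k)}\big|,\quad\text{evaluated at step }\tau.
\]

\subsection{Bounds on the iterates}
Since $|u_\tau|=O(1)$, induction gives $\|W\|_\infty=O(R)$. Hence each logit changes by $O(\eta)$ per step, each attention weight changes by a factor $e^{O(\eta)}$, and $|\log a|=O(R)$ for every weight.

Suppose $\|V(j)\|_\infty\le5$ for $j\le\tau$. Then $|G_j|\le U$, and so $|\Phi_j|=O(R^2)$, for all parameters and all $j\le\tau$. Put $\pi=1-\eta_V/4$. A value entry satisfies $|\theta_{\tau+1}|\le4\pi^\tau+\eta_V\sum_{j\le\tau}\pi^{\tau-j}|u_j|$. By Lemma~\ref{lem:adam},
\[
|u_j|\le\tfrac12(1+u_j^2)\le1+\tfrac12(\Phi_j-\Phi_{j-1})+O(\beta_1^j).
\]
Summation by parts gives
\begin{equation}\label{eq:vbound}
\|V(\tau+1)\|_\infty\le4+O(\eta_VR^2)\le5.
\end{equation}
This proves (c) by induction. Lemma~\ref{lem:basic} and the bound $|\Phi|=O(R^2)$ now apply at all times.

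\subsection{Concentration and descent}
Apply Hoeffding's inequality conditionally at each step, with a union bound over the $n$ steps and $HN(T+N)$ parameters. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:conc}
|\hat r_\tau-r_\tau|\le U^2\eta\quad\text{for all parameters and all }\tau\le n.
\end{equation}

\begin{lemma}\label{lem:track}
On the event \eqref{eq:conc}, for every parameter and every step $\tau\ge U$,
\[
\sqrt{\tilde v_\tau}\le a_\tau(|r_\tau|+U^3\eta),\qquad r_\tau u_\tau\ge|r_\tau|-O(U^3\eta).
\]
\end{lemma}
\begin{proof}
In this lemma subscripts denote time. For $0\le j<\tau$,
\[
\Big|\frac{G_{\tau-j}}{a_\tau}-r_\tau\Big|\le U\Big|\frac{a_{\tau-j}}{a_\tau}-1\Big|+|\hat r_{\tau-j}-r_\tau|\le U^2\eta+O(U\eta j)\,e^{O(\eta j)}.
\]
For $j\ge\tau$ the left side is at most $U$. Average with the weights $(1-\beta_1)\beta_1^j$, and in mean square with the weights $(1-\beta_2)\beta_2^j$. Since $U\beta_2^{U/2}\le\eta$, the triangle inequality gives
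\[
m_\tau/a_\tau=r_\tau+O(U^2\eta),\qquad\sqrt{v_\tau}/a_\tau=|r_\tau|+O(U^2\eta).
\]
Also $\epsilon_0/a_\tau\le\eta$, and the bias correction in \eqref{eq:adam} is $1+O(\beta_2^U)$. This proves the first claim, and shows that $u_\tau=(r_\tau+\xi_1)/(|r_\tau|+\xi_2)$ with $|\xi_1|,|\xi_2|\le U^3\eta$. If $|r_\tau|\ge2U^3\eta$, it follows that $r_\tau u_\tau\ge|r_\tau|-2U^3\eta$. Otherwise the second claim follows from $|u_\tau|=O(1)$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
On the event \eqref{eq:conc}, for $1\le\tau\le\tau'\le n+1$,
\[
L_{\tau'}+\sum_{\tau\le j<\tau'}\Big(\frac\eta2D_j+\frac{\eta_V}4\Gap_V(j)\Big)\le L_\tau+O(U^{-2}).
\]
\end{lemma}
\begin{proof}
Consider a step $j\ge U$. In each pattern, $\sum_ta_tr_tw_t=\sum_ta_tr_t\log a_t$ by \eqref{eq:center}. Splitting the sum according to whether $a_t\ge e^{-R/2}$ gives
\[
\lambda\Big|\sum_ta_tr_tw_t\Big|\le\frac12\sum_ta_t|r_t|+O(UTe^{-R/2}).
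\]
With Lemma~\ref{lem:track}, the sum of $ar(u+\lambda w)$ over all logits is therefore at least $D_j/2-O(U^4\eta)$. Likewise, the sum of $r(u+\theta/4)$ over all value entries is at least
\[
\|\nabla_VL\|_1+\tfrac14\ip{\nabla_VL}{V}-O(U^4\eta)\ge\tfrac14\Gap_V(j)-O(U^4\eta).
\]
Here taking the positive part costs $O(U^2\eta_VR^2)\le\eta$, by \eqref{eq:vbound}. Lemma~\ref{lem:basic}(b) now yields
\[
L_{j+1}\le L_j-\tfrac\eta2D_j-\tfrac{\eta_V}4\Gap_V(j)+O(U^4\eta^2).
\]
The errors sum to $O(nU^4\eta^2)=O(U^{-2})$. For $j<U$ the same inequality holds with error $O(U^2\eta)$, since $D_j$ and $\Gap_V(j)$ are $O(U^2)$ and $L$ is Lipschitz. These steps add $O(U^3\eta)$ in total.
\end{proof}

This proves (b). Divide the $n$ steps into $U^4$ equal \emph{blocks}, and divide each block into \emph{windows} of $R^3/\eta$ steps. Since $0\le L\le U$, Lemma~\ref{lem:descent} bounds the average of $D$ over a block by $3U^{11}\eta$. Every block therefore contains a \emph{quiet} window $I$, by which we mean one with
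\begin{equation}\label{eq:quiet}
\avg_{\tau\in I}D_\tau\le U^{12}\eta.
\end{equation}

\subsection{Stability in a quiet window}
\begin{lemma}\label{lem:stable}
In a quiet window, each $r_t^{(h,k)}$ varies by $O(1/R)$.
\end{lemma}
\begin{proof}
We have $D\le U^2$, and $D$ changes by $O(U^2\eta)$ per step. If its maximum on $I$ is $\bar D$, then $D\ge\bar D/2$ on $\Omega(\bar D/(U^2\eta))$ steps of $I$. Since $\sum_ID_\tau\le U^{12}R^3$, we get $\bar D^2=O(U^{14}R^3\eta)$. Thus $\bar D\le R^{-10}$.

Take $\tau,\tau'\in I$ with $|\tau-\tau'|\le c/\eta$, where the constant $c$ is so small that no attention weight changes by more than a factor $2$. Use primes for time $\tau'$, and let $d,d'$ be the two values of $\nabla_AL$. Every weight satisfies $|a-a'|\le\min\{a,a'\}$. By \eqref{eq:center},
\[
|\ip{d}{A-A'}|\le D_\tau,\qquad|\ip{d'}{A-A'}|\le D_{\tau'},
\]
and the same bounds hold for each single pattern.

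Put $d''=\nabla_AL(V,A')$. By Lemma~\ref{lem:basic}(c), $\|d''-d'\|_\infty=O(U\eta_V/\eta)=O(U^8\eta)$. By Lemma~\ref{lem:basic}(d),
\[
\|d-d''\|_\infty^2\le U\big(D_\tau+D_{\tau'}+O(U^9\eta)\big)=O(UR^{-10}).
\]
Using \eqref{eq:center} again, $|r_t-r_t'|\le2\|d-d'\|_\infty+D_{\tau'}\le R^{-4}$. Any two times in $I$ are joined by a chain of $O(R^3)$ such pairs.
\end{proof}

\subsection{A quiet window is not a plateau}
We first fix a second high-probability event. Put $D_*=U^{13}\eta$. For a given pattern, let $\chi_\tau$ be the indicator that, at step $\tau$,
\[
D_\tau\le D_*,\qquad\max_sa_s\le1-1/U,\qquad\min_sr_s\le-\tfrac12U^{-3}.
\]
It is determined by the earlier batches. Writing $G_{s,\tau}$ for the minibatch derivative in logit $s$, define
\[
Z_\tau=\chi_\tau\sum_{s:\,|r_s|\le2D_*}a_s\,1\big\{|G_{s,\tau}-G_{s,\tau-1}|\ge\tfrac14a_sU^{-7}\eta\big\}\in[0,1].
\]

Suppose $\chi_\tau=1$. The first part of Lemma~\ref{lem:var} gives $\osc(V_h)\ge U^{-4}$. The second part then shows that every $r_s(z)$ has standard deviation at least $U^{-7}$. Recall that $|r_s(z)|\le U$ and $B^{-1/2}=\eta$. By the Berry--Esseen theorem, $\hat r_s$ lies in any given interval of length $U^{-7}\eta/2$ with conditional probability at most $0.2+O(U^8\eta)\le1/2$. Apply this to the interval centered at $G_{s,\tau-1}/a_s$. By Markov's inequality, the positions with $|r_s|\le2D_*$ carry weight at least $1/2$. Hence $\E[Z_\tau\mid\text{earlier batches}]\ge\chi_\tau/4$.

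Azuma's inequality and a union bound now show that, with probability at least $1-Une^{-U^2/2}\ge1-\delta/2$,
\begin{equation}\label{eq:azuma}
\avg_IZ\ge\tfrac14\avg_I\chi-R^{-2}\quad\text{for every pattern and every window }I.
\end{equation}
We used $U/\sqrt{|I|}\le R^{-2}$.

\begin{lemma}\label{lem:race}
Assume \eqref{eq:conc} and \eqref{eq:azuma}. At the first step of any quiet window $I$ outside the first block, $\Gap_A\le U^{-2}$.
\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:center}, some pattern $a$ has a position $t$ with $r_t<-U^{-3}$ at that step. By Lemma~\ref{lem:stable}, $r_t\le-U^{-3}/2$ throughout $I$. Lemma~\ref{lem:track} then gives $-u_t\ge1-O(U^6\eta)$ throughout $I$.

Let $\Ent(a)=-\sum_sa_s\log a_s$, so that $w_t-\ip aw=\log a_t+\Ent(a)$. In one step, $\log\sum_se^{w_s}$ changes by $\ip a{\Delta w}+O(\eta^2)$. Since $u_s\ge-(1+u_s^2)/2$,
\begin{align*}
\eta^{-1}\Delta\log a_t&=-u_t+\sum_sa_su_s-\lambda\big(w_t-\ip aw\big)+O(\eta)\\
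&\ge\frac12\Big(1-\sum_sa_su_s^2\Big)-\frac{\log a_t+\Ent(a)}R-O(U^6\eta).
\end{align*}
Average over $I$. The left side telescopes to $O(R)/R^3$. Multiplying by $R$ gives
\begin{equation}\label{eq:race}
\avg_I\log a_t\ge\frac R2\avg_I\Big(1-\sum_sa_su_s^2\Big)-\avg_I\Ent(a)-O(1/R).
\end{equation}

To bound the first term, apply Lemma~\ref{lem:adam} to each logit $s$ and weight it by $a_s$. We have $|\Phi|=O(R^2)$, and $a$ moves by $O(\eta)$ in $\ell_1$ per step. Summation by parts therefore bounds the average contribution of the $\Phi$ terms by $O(R^2\eta)$. For each $s$ counted in $Z_\tau$, Lemma~\ref{lem:track} gives $\sqrt{\tilde v_{s,\tau}}\le3a_sD_*$, and so
\[
(G_{s,\tau}-G_{s,\tau-1})^2/\tilde v_{s,\tau}\ge U^{-40}/144.
\]
Dropping the variance terms of the other positions and using \eqref{eq:azuma}, we obtain
\[
\avg_I\Big(1-\sum_sa_su_s^2\Big)\ge\Omega(U^{-40})\avg_I\chi-O(R^{-2}).
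\]

For the second term, $\Ent(a)\le\log T\le U$ always. If $\max_sa_s>1-1/U$, then $\Ent(a)\le\log2+(\log T)/U\le2$. The third condition defining $\chi$ holds throughout $I$, so
\[
\Ent(a)\le2+U\chi_\tau+U\cdot1\{D_\tau>D_*\}.
\]
By \eqref{eq:quiet}, $D_\tau>D_*$ on at most a $1/U$ fraction of $I$. Thus $\avg_I\Ent(a)\le3+U\avg_I\chi$.

Since $R=U^{42}$, substitution in \eqref{eq:race} gives
\[
\avg_I\log a_t\ge\big(\Omega(U^2)-U\big)\avg_I\chi-3-O(1/R)\ge-4.
\]
By Jensen's inequality, $\avg_Ia_t\ge e^{-4}$. Hence $\avg_ID\ge e^{-4}U^{-3}/2$, which contradicts \eqref{eq:quiet}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}(a)]
Let $\eps n\le\tau\le n$. The last block completed before $\tau$ is not the first, so it contains a time $\tau_1$ with $\Gap_A(\tau_1)\le U^{-2}$. Between $\tau_1$ and $\tau$ the values move by $O(S/U^4)=O(U^{-3})$. Lemmas~\ref{lem:descent} and \ref{lem:basic}(c) give
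\[
L_\tau\le L_{\tau_1}+O(U^{-2})\le\min_{A'}L(V(\tau),A')+O(U^{-2}).
\]
Let $A'$ attain $\Gap_A(\tau)$. Moving a fraction $1/U$ of the way from $A(\tau)$ to $A'$ lowers the loss by at least $\Gap_A(\tau)/U-O(NH^2/U^2)$, because $\nabla_F^2\ell\preceq I$. Therefore $\Gap_A(\tau)=O(NH^2/U)\le\eps$.
\end{proof}

\section{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\cD$ be $\rho$-nondegenerate and $\nu=0$. Write $C=C_\beta$. Let $J=O(\log(N/\eps))$ be an integer with $(1+\frac1{8C})^{-J}(N+1)\le\eps/2$, and set
\[
S=\frac1{8CN^2},\qquad\eps'=\min\Big\{2^{-J-1},\frac\eps{40C}\Big\}.
\]
Let $H$ be the least even integer above both $2^{J+1}\Lambda/S$ and $C_1N^4\log(N/\delta)$, for a large constant $C_1$. Apply Theorem~\ref{thm:core} with parameters $S,\eps',\delta/2$.

\emph{Step 1: the values span.} By Hoeffding's inequality, with probability at least $1-\delta/2$, every off-diagonal entry of $\frac2H\sum_{h\le H/2}\operatorname{vec}(V_h)\operatorname{vec}(V_h)^\top$ is initially at most $1/(2N^2)$ in absolute value. This matrix then dominates $I/2$. So, at initialization, every matrix $Y\ne0$ satisfies
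\[
\sum_h\ip{V_h}Y_+=\sum_{h\le H/2}|\ip{V_h}Y|\ge\sum_{h\le H/2}\frac{\ip{V_h}Y^2}{\|Y\|_1}\ge\frac{H\|Y\|_1}{4N^2}.
\]
Each value entry moves by at most $CS=1/(8N^2)$ during training. Hence $\sum_h\ip{V_h}Y_+\ge\Lambda\|Y\|_1$ at all times. Comparing support functions, the set $\{\sum_hc_hV_h:c\in[0,1]^H\}$ contains every matrix with entries in $[-\Lambda,\Lambda]$.

\emph{Step 2: the gaps control the excess loss.} Fix $F^*\in\cM_\Lambda$, with values $V_j^*$ and patterns $a_*^{(j,k)}$, and put $\mathcal E_\tau=L_\tau-\E\,\ell(F^*,y)$. At time $\tau$, write $V_j^*=\sum_hc_{jh}V_h$ with $0\le c_{jh}\le\|V_j^*\|_\infty/\Lambda$. Define
\[
\bar a^{(k)}=\frac1H\sum_ha^{(h,k)},\qquad\tilde a^{(h,k)}=\bar a^{(k)}+\sum_jc_{jh}\big(a_*^{(j,k)}-\bar a^{(k)}\big).
\]
These are probability vectors, since $\sum_jc_{jh}\le1$. With the current values, the patterns $\tilde a$ compute
\[
\tilde F=F^*+YX\bar a^{(x_{T+1})},\qquad Y=\sum_hV_h-\sum_jV_j^*.
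\]
Also $\E\,g(X\bar a^{(x_{T+1})})^\top=\frac1H\sum_h\nabla_{V_h}L$. Convexity of $\ell$ gives
\[
\mathcal E_\tau\le\E\ip g{F-\tilde F}+\E\ip g{\tilde F-F^*}\le\Gap_A(\tau)+\|Y\|_\infty\|\nabla_VL\|_1/H.
\]
Initially $\sum_hV_h=0$, so $\|Y\|_\infty\le CH\eta_V\tau+\Lambda$. Since $\|V\|_\infty\le2$, we have $\Gap_V\ge2\|\nabla_VL\|_1$. Put $\tau_0=\lfloor n/2^J\rfloor\ge2^{-J-1}n$. For $\tau\ge\tau_0$ we have $\tau\ge\eps'n$ and $\Lambda\le H\eta_V\tau$. Therefore
\begin{equation}\label{eq:excess}
\mathcal E_\tau\le\eps'+C\tau\,\eta_V\Gap_V(\tau).
\end{equation}

\emph{Step 3: doubling.} Let $\tau_0\le\tau\le n/2$. For $\tau\le j<2\tau$, Theorem~\ref{thm:core}(b) gives $\mathcal E_j\ge\mathcal E_{2\tau}-\eps'$. By \eqref{eq:excess}, $\eta_V\Gap_V(j)\ge(\mathcal E_{2\tau}-2\eps')/(2C\tau)$. Summing over $j$ in Theorem~\ref{thm:core}(b) yields
\[
\Big(1+\frac1{8C}\Big)\mathcal E_{2\tau}\le\mathcal E_\tau+2\eps'.
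\]
The initial output is zero, so $\mathcal E_{\tau_0}\le L_1+\eps'\le N+1$. After $J$ doublings and one more use of (b), we get $\mathcal E_n\le\eps/2+16C\eps'+\eps'\le\eps$. The events used do not depend on $F^*$.

\emph{Step 4: arbitrary distributions.} The trained model and all comparators lie in $\cM_{5H}$. Couple an example with its noisy version. The current token or the label changes with probability at most $2\nu$. Otherwise, any $F\in\cM_{5H}$ changes by at most $10H\nu$ in expected $\ell_\infty$ norm. On this class the loss is $O(NH^2)$ and is $O(NH)$-Lipschitz in that norm. So the losses under $\cD$ and $\cD^\nu$ differ by $O(NH^2\nu)$, uniformly. Since $H$ does not depend on $\rho$, we may apply the result to $\cD^\nu$ with accuracy $\eps/2$, taking $\nu$ to be a small constant times $\eps/(NH^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Each coordinate of $F\in\cM_{5H}$ is a linear combination of the indicators $1\{x_{T+1}=k,x_t=j\}$, with coefficients of $\ell_1$ norm at most $5HN^2$. For any vectors $\xi^l\in[-1,1]^N$, it follows that
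\begin{equation}\label{eq:unif}
\sup_{F\in\cM_{5H}}\Big|\frac1M\sum_l\ip{\xi^l}{F(x^l)}\Big|\le5HN^3\max_{i,j,k,t}\Big|\frac1M\sum_l\xi^l_i\,1\{x^l_{T+1}=k,\,x^l_t=j\}\Big|.
\end{equation}
If the sums on the right are martingales, Azuma's inequality bounds \eqref{eq:unif} by $O(HN^3\sqrt{\log(TN/\delta)/M})$, both in expectation and with probability $1-\delta$.

For (a), let the $\xi^l_i$ be independent signs. The vector contraction inequality \cite{maurer} says that, if the loss is $K$-Lipschitz in $F$ in Euclidean norm, the Rademacher complexity of the loss class is at most $\sqrt2K$ times the expectation of the left side of \eqref{eq:unif}. Here $K=O(NH)$. Symmetrization and the bounded differences inequality then show that empirical and population losses differ by at most $\eps/2$ on all of $\cM_{5H}$.

For (b), take $\xi^l=e_{y^l}-p^l$, which makes the sums martingales. The empirical loss of $F$ minus that of the true SCB equals
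\[
\frac1{2M}\sum_l\|\psi(F(x^l))-p^l\|_2^2-\frac1M\sum_l\ip{\xi^l}{F(x^l)-p^l}.
\]
This is at most $\eps$ by Theorem~\ref{thm:main}. The last term is at most $\eps/2$ in absolute value, by \eqref{eq:unif} applied to $F$ and to the SCB.
\end{proof}

\section{One head and transfer learning}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $\mathcal E=L(V,A)-L(P,\bQ)$ and $b_0=\|\Pi(V-P)\mu\|_2$. Write $e_{x_t}=\mu+(e_{x_t}-\mu)$ and use independence of the tokens. This gives
\begin{align}
2\mathcal E&=b_0^2+\|V\|_*^2\|A\|_\mu^2-2\ip VP_*\ip A\bQ_\mu+\|P\|_*^2\|\bQ\|_\mu^2\label{eq:e1}\\
&=b_0^2+\|A\|_\mu^2\|V-\alpha P\|_*^2+\|P\|_*^2\|\bQ-\alpha A\|_\mu^2.\label{eq:e2}
\end{align}
Differentiating \eqref{eq:e1} and using $\ip{A}{\bQ-\alpha A}_\mu=0$, we find
\begin{align*}
\ip{\nabla_AL}{A-\bQ}&=(1-\alpha)\|A\|_\mu^2\ip{V-\alpha P}V_*+\ip VP_*\|\bQ-\alpha A\|_\mu^2,\\
\ip{\nabla_VL}{V-P}&=b_0^2+\|A\|_\mu^2\ip{V-\alpha P}{V-P}_*.
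\end{align*}
Adding $\alpha\ge0$ times the second line to the first gives
\begin{equation}\label{eq:land}
\alpha b_0^2+\|A\|_\mu^2\|V-\alpha P\|_*^2+\ip VP_*\|\bQ-\alpha A\|_\mu^2\le\Gap_A+\alpha\Gap_V.
\end{equation}

Apply Theorem~\ref{thm:core} with $S\ge1$ and with accuracy $\eps'\le c\gamma/(QNS)$, for a small constant $c$. Since $\|\bQ\|_\mu^2\ge1/Q$, the hypothesis gives $2\mathcal E(V(1),\bQ)\le\|P\|_*^2\|\bQ\|_\mu^2-\gamma/Q$. By time $\tau_0=\lceil\eps'n\rceil$ the values have moved by $O(S\eps')$. Parts (a) and (b) therefore imply, for all $\tau\ge\tau_0$,
\[
2\mathcal E_\tau\le\|P\|_*^2\|\bQ\|_\mu^2-\frac\gamma{2Q},\qquad\text{and so}\qquad\ip VP_*\ip A\bQ_\mu\ge\frac\gamma{4Q}
\]
by \eqref{eq:e1}. We have $\|P\|_*\le1$, $\|V\|_*\le5\sqrt N$ and $0\le\ip A\bQ_\mu\le\|A\|_\mu\le1$. With $\zeta=\gamma/(20Q\sqrt N)$, it follows that
\[
\ip VP_*\ge\zeta,\qquad\|A\|_\mu\ge\ip A\bQ_\mu\ge\zeta,\qquad\zeta\le\alpha\le1/\zeta.
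\]
Comparing \eqref{eq:e2} with \eqref{eq:land} gives $2\zeta\mathcal E_\tau\le\eps'+\Gap_V(\tau)/\zeta$.

Since $L=O(N)$, part (b) provides a time in $[\tau_0,n/2)$ with $\Gap_V=O(N/S)$. By (b) again, every later iterate has $\mathcal E=O(\eps'/\zeta+N/(S\zeta^2))$. Choose first $S$ and then $1/\eps'$ polynomially large, so that this is at most $\eps\gamma\zeta^2/2$. All three conclusions follow from \eqref{eq:e2} and $\|P\|_*^2\ge\gamma$.
\end{proof}

\textbf{The two initializations.} Both satisfy $V(1)\mu=\mu$, and $\|\mu\one^\top\|_*=0$. For the pretrained one, $\|\hat P\|_*\le1$ gives $\|c\hat P-P\|_*^2\le\|P\|_*^2-c^2$.

For the random one, write $\ip ZP_*=\ip ZY$ for a fixed matrix $Y$. Taking $P$ in place of $Z$ shows $\|Y\|_F\ge c/\sqrt N$. With probability at least $0.46-0.01$, we have both $\ip ZP_*\ge c/(10\sqrt N)$ and $\|Z\|_*\le\|Z\|_F\le10N$. In that case $\|V(1)\|_\infty\le4$. With $s=10^{-3}cN^{-5/2}$, we also have $2s\ip ZP_*-s^2\|Z\|_*^2\ge10^{-4}c^2N^{-3}$, as required.

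\section{Lower bounds for SGD}
In the instance of Section~\ref{sec:sgd}, $\|Y\|_*^2=\omega(Y)^2/8$. Write $\omega=\omega(V)$ and $q=q^{(1)}$, and note that $|\omega|\le20$. By \eqref{eq:e1} and \eqref{eq:center},
\[
\mathcal E\ge\tfrac1{32}\|\omega a-q\|_2^2,\qquad r_t=\tfrac\omega{16}\big(\omega a_t-q_t-\ip a{\omega a-q}\big).
\]
A good iterate thus has $\omega a_1\in[\frac58,\frac78]$ and $\omega a_2\in[\frac18,\frac38]$. In particular,
\begin{equation}\label{eq:good}
a_2\ge1/160,\qquad0\le w_1-w_2\le2.
\end{equation}
Also $|r_t(z)|=O(1-a_t)$, by Lemma~\ref{lem:var}.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(a)]
With probability at least $1-1/T$, we have $|\hat r_t-r_t|\le10^{-5}$ for all positions during the first $T$ steps. Each logit moves by at most a constant $C_1$ per step. Put $C_2=e^{C_1/2}+1$, and consider the steps before some $|w_t|$ with $t\ge2$ exceeds $C_2$. During these steps $a_t=O((1-a_1)/T)$ for $t\ge2$, so no iterate is good.

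Call a step \emph{low} if $a_1\le10^{-3}$. At a low step, $|q_t+16\hat r_t/\omega|\le0.05$ for every $t$. Hence
\[
\Delta w_1\ge0,\qquad|\Delta w_t|\le\tfrac12e^{w_t-w_1}\Delta w_1\quad(t\ge2).
\]
During the initial run of low steps, induction gives $|w_t|\le w_1/2$. It follows that
\[
|w_t|\le\tfrac12\sum e^{-w_1/2}\Delta w_1\le\tfrac12e^{C_1/2}\int_0^\infty e^{-s/2}\,ds=C_2-1.
\]
At a step that is not low, $w_1\ge\log T-O(1)$. Only such steps can decrease $w_1$, each by at most $C_1$. So $a_1=\Omega(1)$ at all times after the initial run. The constraint on $\eta_\tau$ then gives $|\Delta w_t|=O(a_t/(a_1(1-a_1)))=O(1/T)$ for $t\ge2$. It takes $\Omega(T)$ further steps for any such $|w_t|$ to exceed $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}(b)]
As long as $\|w\|_\infty\le1$, the entries of $G_\tau$ and $m_\tau$ are $O(1/T)$. So there is a constant $c_1>0$ such that, if $n\max_\tau\eta_\tau\le c_1T$, then $\|w\|_\infty\le1$ throughout and no iterate is good. Otherwise the hypothesis gives $(1-\beta)\eta_\tau\ge(c_1/c)\sqrt B$ for every $\tau$.

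Condition on the past, and suppose that iterate $\tau$ is good. The next value of $w_1-w_2$ is a known number minus $(1-\beta)\eta_\tau\bar Y$, where $\bar Y$ is the batch average of $Y=a_1r_1(z)-a_2r_2(z)$. We claim that $Y$ has variance $\Omega(1)$. Let $s_t=1$ if $x_t=1$, and $s_t=-1$ otherwise. On the event $\{x_{T+1}=1,\ x_1=1,\ x_2=2\}$, which has probability $1/8$, switching the label changes $Y$ by
\[
\frac\omega2\Big(a_1+a_2-(a_1-a_2)\sum_ta_ts_t\Big)\ge\omega a_2\ge\frac18
\]
in absolute value. Each label has conditional probability at least $1/4$, which proves the claim.

Since $Y$ is bounded, every real $\xi$ satisfies $\E(\bar Y-\xi)^2=\Omega(1/B)$ and $\E(\bar Y-\xi)^4=O\big((\E(\bar Y-\xi)^2)^2\big)$. The Paley--Zygmund inequality gives $\Prb(|\bar Y-\xi|\ge c_2/\sqrt B)\ge c_2$ for an absolute constant $c_2>0$. If $c<c_1c_2$, then $w_1-w_2$ leaves $[0,2]$ with conditional probability at least $c_2$. By \eqref{eq:good}, the next iterate is then not good. Taking $c\le c_2$ and iterating $j$ times proves the bound.
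\end{proof}

\end{document}
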